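# Limits of Decoupled Regional Approximations for CSMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swamy, Bellam, Ganti and Jagannathan estimate CSMA fugacities with a regional free energy approximation built on cliques and 4-cycles. Their estimate is distributed because the regional entropy maximization decouples into one problem per region. We determine how much can be gained from any other regions and counting numbers that keep this property. Accuracy is measured by the order to which the worst-case service rate error vanishes at light load. On a square grid of side at least 3, the 4-cycle rule has order 8, and adding 8-cycles gives order 9. No decoupled approximation exceeds order 9 unless the whole network is one of its regions. On sufficiently dense random geometric graphs, with high probability, the order 5 of the 4-cycle rule cannot be exceeded without a region that contains a constant fraction of the links. Both bounds follow from a description, valid for every conflict graph, of the smallest non-clique regions that attain a given order. We also characterize the graphs that admit an exact decoupled approximation with regions of a given size. Finally, we show that adding all long chordless cycles starves almost every link of a large grid at any symmetric load above 2/3.

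## 1 Introduction

A CSMA network can deliver any service rate vector in the interior of its rate region, provided that each link uses the right fugacity [2]. These fugacities are hard to compute, and a practical alternative is to estimate them from local information.

Swamy, Bellam, Ganti and Jagannathan [1] obtain such estimates by maximizing a weighted sum of entropies over subsets of links called regions. In general this is a non-convex problem that involves the whole network. They show that it *decouples* when the regions are the cliques and the chordless 4-cycles: each region maximizes its own entropy, and a link combines the answers of the regions that contain it. Their clique rule is exact on chordal graphs, and the 4-cycles improve the accuracy in their simulations. They identify the main design challenge as choosing regions as large as possible while keeping a distributed implementation.

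We show that, as long as the problem is required to decouple, there is very little room beyond 4-cycles on the topologies they study. Say that an approximation has order $m$ if its worst-case error scales as $\varepsilon^m$ when all target rates are at most $\varepsilon$ and $\varepsilon\to0$. Our lower bounds allow regions of any shape and size, and arbitrary real counting numbers. The results are as follows.

- For every graph and every $m$, we construct vertex sets called $m$-blocks. A decoupled approximation of order greater than $m$ must contain each $m$-block in a region. The blocks and the cliques together suffice (Theorem 1).
- An exact decoupled approximation with regions of size at most $k$ exists if and only if every induced subgraph without a clique cutset has at most $k$ vertices (Theorem 2).
- If the regions are the cliques and all the chordless cycles, the order is the size of the smallest induced theta, pyramid, prism or wheel (Theorem 3).
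- On the grid, a decoupled approximation that does not use the whole network as a region can gain exactly one order over [1] (Theorem 4). On sufficiently dense geometric graphs it can gain none (Theorem 5).
- On large grids, including all long chordless cycles drives the error to 100 percent above a critical symmetric load, which lies between $2-\sqrt2$ and $2/3$ (Theorem 6).

The main step is a positivity property. If the separately computed distributions form a local maximum, then the net counting number of each indecomposable non-clique piece is nonnegative. An overcounted cycle therefore cannot be subtracted. Pieces that share a short chordless cycle must be merged, and this merging spreads through the network.

### Related work

The Bethe approximation was applied to CSMA in [3]. Van Houdt [4] found the exact fugacities for chordal graphs, and observed that on a 4-cycle they cannot be written in terms of one-hop rates. He also studied clique approximations independently of [1], and proved their exactness on chordal graphs [5]. These are the closest results to ours. We are not aware of an earlier lower bound that covers all decoupled choices of regions.

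Regional approximations are surveyed in [6], [7], and cycle regions are also used in [9], [10]. If coupling is allowed, junction tree regions are exact [7], and suitable hierarchies converge on the square lattice [8]. Our bounds describe the cost of excluding such coupling.

We use Mayer's virial expansion [11]. Its coefficients are the star contents of Ree and Hoover [12], up to sign, and they are known to vanish on graphs with a clique cutset [13]. Decomposition by clique cutsets is treated by Tarjan [14]. The four configurations in Theorem 3 are due to Truemper [15]. Conforti, Cornuéjols, Kapoor and Vušković [16] proved that a graph containing none of them is a clique, is a chordless cycle, or has a clique cutset. Our Lemma 4 is a relative version of their theorem. The merging of 4-cycles in Theorem 5 resembles square percolation [21].

Sections 2 and 3 give the model and the regional framework. Section 4 expands the error at light load, and Section 5 identifies the regions that a given order requires. Section 6 treats cycle regions, and Section 7 treats grid and geometric topologies. Section 8 concludes, and Section 9 contains the longer proofs.

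## 2 System model and Problem description

The conflict graph $G=(V,E)$ has one vertex for each of the $N$ links. A schedule $\mathbf x\in\{0,1\}^V$ is feasible if no two adjacent links are active. The rate region $\Lambda$ is the convex hull of the feasible schedules. With fugacities $v_i\in\mathbb R$, the stationary distribution of CSMA on feasible schedules has the product form

$$p(\mathbf x)\propto\prod_i\lambda_i^{x_i},\qquad \lambda_i=e^{v_i}.$$

The service rate of link $i$ is $p(x_i=1)$.

Let $s$ be a target vector in the interior of $\Lambda$, and let $U\subseteq V$. The induced subgraph $G[U]$ has a unique product form distribution $p^U$ with service rates $(s_i)_{i\in U}$. It maximizes the entropy among all distributions on feasible schedules with these rates. Its entropy $H_U(s)$ is real analytic in $s$, and its fugacities are $v_i^U=-\partial H_U/\partial s_i$ [20]. The exact fugacities for the network are $v_i^V$.

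*Problem description:* Suppose that estimated fugacities $\tilde v(s)$ deliver the rates $s^a$. As in [1], the error is

$$e(s)=\max_i|s_i^a-s_i|.$$

The estimate is *exact* if $e(s)=0$ throughout the interior of $\Lambda$. Its *order* is the supremum of the integers $m$ such that $e(s)=O(\|s\|_\infty^m)$ as $s\to0$ through positive vectors. The graph and the regions are fixed in this limit. We ask which orders can be attained, and with which regions.

## 3 Review of Regional approximation framework

A regional approximation consists of a collection $\mathcal R$ of nonempty subsets of $V$, including the singletons, and real counting numbers $c_r$. For a nonempty set $S$, write

$$w(S)=\sum_{r\in\mathcal R:\ r\supseteq S}c_r .$$

The counting numbers must satisfy $w(\{i\})=1$ for every link $i$.

The method of [1] seeks distributions $b_r$ on the feasible schedules of the regions that solve

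$$\max\ \sum_{r\in\mathcal R}c_rH(b_r), \tag{1}$$

where $H$ denotes entropy. The constraints are that $b_i(1)=s_i$ for all $i$, and that $b_r$ is the marginal of $b_q$ whenever $r\subset q$. From a local maximizer, the method computes

$$e^{\tilde v_i}=\prod_{r\ni i}\left(\frac{b_r(\mathbf x_r^i)}{b_r(\mathbf 0)}\right)^{c_r},$$

where $\mathbf x_r^i$ is the schedule in which only $i$ is active.

**Definition 1 (Decoupled approximation).** A regional approximation is *decoupled* if $\{p^r\}_{r\in\mathcal R}$ is a local maximizer of (1) for all sufficiently small positive $s$. Its estimate is then

$$\tilde v_i(s)=\sum_{r\ni i}c_r\,v_i^r(s). \tag{2}$$

We use (2) at all interior targets. The definition permits nested regions and negative counting numbers.

Here is a general source of examples. Let $\mathcal F$ be a family of non-cliques, none of which contains another. The *rule generated by* $\mathcal F$ has as regions the members of $\mathcal F$ and all nonempty cliques, with

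$$c_r=1-\sum_{q\supsetneq r}c_q.$$

Thus $w(K)=1$ for each nonempty clique $K$. For a non-clique $S$, the number $w(S)$ counts the members of $\mathcal F$ that contain $S$.

This rule is decoupled, by the argument given for 4-cycles in [1]. The rates determine the distribution on every clique. The members of $\mathcal F$ have counting number 1, and they are constrained only by their own rates.

A *hole* is an induced cycle of length at least four. The *$L$-cycle rule*, for $3\le L\le\infty$, is generated by the holes of length at most $L$. The cases $L=3$ and $L=4$ give the two estimates of [1].

## 4 Error at light load

We identify a vertex set with the subgraph it induces, and regard the empty set as a clique.

**Definition 2 (Atom).** A nonempty set $A\subseteq V$ is an *atom* if $A\setminus K$ is connected or empty for every clique $K\subseteq A$.

Atoms need not be maximal. Nonempty cliques and holes are atoms.

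For a graph $F$, let $\beta(F)$ be the sum of $(-1)^{|E'|}$ over the edge sets $E'$ of its spanning 2-connected subgraphs. A single edge counts as 2-connected. For $\alpha\in\mathbb Z_{\ge0}^V$, obtain $G^\alpha$ by replacing each vertex $i$ with a clique of size $\alpha_i$, and completely joining the cliques of adjacent vertices. The virial expansion [11] states that, for small positive $s$,

$$H_U(s)=\sum_{i\in U}(s_i-s_i\ln s_i)+\sum_{\substack{|\alpha|\ge2\\ \operatorname{supp}\alpha\subseteq U}}\beta(G^\alpha)\frac{s^\alpha}{\alpha!}. \tag{3}$$

The series converges near zero, because the map from $\lambda$ to the service rates is analytic there and has identity Jacobian at zero.

Let $h_S(s)$ be the part of the power series in (3) whose monomials have support exactly $S$. It depends only on $G[S]$, and all its terms have degree at least $|S|$. For $|S|\ge2$, the coefficient of $\prod_{i\in S}s_i$ is $\beta(S)$.

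**Lemma 1.** *The series $h_S$ vanishes unless $S$ is an atom. For the estimate (2), put*

$$\Phi=\sum_S\bigl(w(S)-1\bigr)h_S .$$

*If $\Phi=0$, the estimate is exact. Otherwise, let $\Phi_m$ be the nonzero homogeneous part of $\Phi$ of lowest degree $m$. Then the order is $m$, and*

$$s_i^a-s_i=-s_i\,\frac{\partial\Phi_m}{\partial s_i}+O(\|s\|_\infty^{m+1}). \tag{4}$$

*Moreover, $e(\varepsilon u)=\Theta(\varepsilon^m)$ for almost every positive vector $u$.*

*Proof.* See Section 9.1. ∎

Different series $h_S$ have no monomial in common. Hence the order exceeds $m$ if and only if $w(S)=1$ whenever $h_S$ has a nonzero term of degree at most $m$. To use this criterion, we need subgraphs whose coefficients do not vanish.

**Definition 3 (Truemper configurations).** A *configuration* is an induced subgraph of one of the following types, with no edges other than those described.

- A *theta* consists of two vertices joined by three internally disjoint paths, each of length at least two.
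- A *pyramid* consists of a triangle and another vertex, joined to the three corners by paths that share only that vertex. At most one path has length one.
- A *prism* consists of two disjoint triangles joined by three disjoint paths.
- A *wheel* consists of a hole and another vertex with $k\ge3$ neighbours on the hole.

**Lemma 2.** *A hole on $n$ vertices has $\beta=(-1)^n$. A configuration on $n$ vertices has $\beta=(-1)^{n-1}\kappa$, where $\kappa$ equals $1$, $2$, $4$ and $k-1$ for a theta, a pyramid, a prism and a wheel, respectively.*

*Proof.* See Section 9.2. ∎

## 5 Choice of regions

### 5.1 Regions required for a given order

**Definition 4 (Blocks).** A set $S$ is *$m$-visible* if it is not a clique and $h_S$ has a nonzero term of degree at most $m$. Start with the family of all $m$-visible sets. Whenever two members contain a common $m$-visible set, replace them by their union. The sets that remain at the end are the *$m$-blocks*.

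Each $m$-visible set lies in exactly one block, and no block contains another. The outcome does not depend on the sequence of merges. Indeed, by induction, every set formed in one run lies within a block of any other run.

An $m$-visible set is an atom with at most $m$ vertices, so the blocks can be found in polynomial time for fixed $m$. By Lemma 2, every hole or configuration with at most $m$ vertices is $m$-visible.

**Theorem 1.** *Let $G$ be any conflict graph, and let $m\ge1$. If a decoupled approximation has order greater than $m$, then every $m$-block is contained in one of its regions. Conversely, the rule generated by the $m$-blocks has order greater than $m$.*

*Proof.* See Section 9.3. ∎

*Example:* Every non-clique atom contains a hole (Lemma 4). The 4-visible sets are therefore the holes of length four, and no merge takes place. So the regions chosen in [1] are precisely those that Theorem 1 prescribes for $m=4$.

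### 5.2 Regions required for exactness

**Theorem 2.** *The $N$-blocks of $G$ are its maximal non-clique atoms, and the rule they generate is exact. An exact decoupled approximation with regions of size at most $k$ exists if and only if every atom of $G$ has at most $k$ vertices.*

*Proof.* See Section 9.4. ∎

*Remark:* The size of the largest atom can be computed in polynomial time [14]. It can be far larger than the treewidth, which governs the size of junction tree regions. For instance, a ring of $N$ links has treewidth two but is a single atom.

## 6 Cycle based regions

The most direct extension of [1] is to include longer holes. Its order can be determined on every graph. Call a set an *$L$-obstruction* if it is a configuration or a hole of length greater than $L$.

**Theorem 3.** *The $L$-cycle rule is exact if and only if $G$ has no $L$-obstruction. Otherwise its order is the size $\tau$ of a smallest $L$-obstruction, and*

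$$s_i^a-s_i=\sum_{S\ni i}\beta(S)\prod_{j\in S}s_j+O(\|s\|_\infty^{\tau+1}), \tag{5}$$

*where $S$ ranges over the $L$-obstructions of size $\tau$.*

*Proof.* We have $w(S)=1$ for cliques and for holes of length at most $L$. Let $S$ be any other atom. By Lemma 4 in Section 9.4, either $S$ is a longer hole, or it properly contains a hole and hence contains a configuration. In both cases $w(S)=0$ and $S$ contains an obstruction. If there is no obstruction, it follows that $\Phi=0$.

Otherwise $\Phi$ has no terms of degree below $\tau$. Its part of degree $\tau$ is $-\sum_S\beta(S)\prod_{j\in S}s_j$, summed over the smallest obstructions. This is nonzero by Lemma 2, and Lemma 1 completes the proof. ∎

Every configuration contains a hole and has at least five vertices. This gives the following consequences, the first of which includes the converse of the exactness theorem of [1], [5].

**Corollary 1.** *The clique rule is exact if and only if $G$ is chordal. The 4-cycle rule has order at least 5 on every graph. It is exact if and only if $G$ has no configuration and no hole of length at least five.*

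*Remark:* If $L\ge\tau$, all terms in the sum in (5) have the same sign. The error then has order $\tau$ along every positive ray, including the ray of symmetric rates.

## 7 Grid and geometric topologies

### 7.1 Grid graph

**Theorem 4.** *On the $n\times n$ grid with $n\ge3$, the 4-cycle rule has order 8, and the $L$-cycle rule has order 9 for every $L\ge8$. Every decoupled approximation of order greater than 9 has $V$ as a region.*

*Proof.* The grid is bipartite, and each of its 6-cycles has a chord. So every hole with at most seven vertices has length four.

There is no configuration with at most eight vertices. Pyramids and prisms contain triangles, and so does a wheel on a 4-cycle. A theta with at most eight vertices would have three holes of length four. It would then be $K_{2,3}$, but two grid vertices have at most two common neighbours.

A $3\times3$ subgrid is a wheel with nine vertices, and its boundary is a hole of length eight. The first two claims now follow from Theorem 3.

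Every $3\times3$ subgrid is 9-visible. Two such subgrids that differ by a unit translation share a unit square, which is also 9-visible. All these subgrids therefore merge, and $V$ is a 9-block. Theorem 1 gives the last claim. ∎

### 7.2 Random geometric graphs

Place the links in $[0,M]^2$, where $M\ge2$, and let two links conflict when their distance is at most 1. Recall that the 4-cycle rule has order at least 5.

**Theorem 5.**

*(a) Suppose that every point of the square is within distance $0.05$ of a link. Then every decoupled approximation of order greater than 5 has $V$ as a region. For $N\ge2$ independent uniform links with $N\ge1000M^2\ln N$, the hypothesis holds with probability at least $1-1/\ln N$.*

*(b) Let the links form a Poisson process of fixed, sufficiently large intensity. With probability tending to one as $M\to\infty$, every decoupled approximation of order greater than 5 has a region with $\Omega(N)$ links.*

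*Proof.* Consider an axis-parallel rectangle with sides at least 2, every point of which is within $0.05$ of a link. Let $z$ range over the positions for which the four points $z+\{0,0.85\}^2$ lie in the rectangle. A *$z$-square* is a choice of four links, one within $0.07$ of each of these points. It is a hole, since

$$0.85+0.14<1<0.85\sqrt2-0.14.$$

If two $z$-squares differ in one link, their union is a theta or a wheel on five vertices. They therefore lie in the same 5-block. By changing one link at a time, we see that all $z$-squares for a fixed $z$ lie in one block.

We can choose a $z$-square with its links within $0.05$ of the four points. It is then also a $z'$-square whenever $|z-z'|\le0.02$. Thus the block does not depend on $z$. Every link in the rectangle lies at one of the four points for some $z$, so this block contains all those links.

For (a), apply this to the whole square and use Theorem 1. To bound the probability, divide the square into $J=\lceil30M\rceil^2\le N/\ln N$ equal cells. Each has diameter less than $0.05$. Some cell is empty with probability at most $Je^{-N/J}\le1/\ln N$.

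For (b), take a square array of $\lfloor M/2\rfloor^2$ tiles of side 2. Call a tile good if each of its cells of side $1/30$ contains a link. Tiles are good independently, with a probability that tends to one as the intensity grows. Apply the argument above to each pair of good tiles that share a side. It shows that all links in a connected cluster of good tiles lie in one 5-block.

In site percolation with parameter sufficiently close to one, some cluster covers at least half of a growing square array with probability tending to one [19]. The corresponding block has $\Omega(M^2)$ links, while $N=O(M^2)$ with high probability. Theorem 1 applies again. ∎

*Remark:* Theorems 4 and 5 limit the exponent of the worst-case error. Larger regions may still reduce its constant, or improve the accuracy for particular targets.

### 7.3 Long cycles at heavy load

Give every link of the grid the same target $s<1/2$, so that the load is $\rho=2s$. Let $n_\ell$ be the number of holes of length $\ell$ through the origin of $\mathbb Z^2$, and put

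$$\mu=\limsup_{\ell\to\infty}n_\ell^{1/\ell},\qquad \rho_c=\frac2{1+\mu}.$$

**Theorem 6.** *We have $2-\sqrt2\le\rho_c\le2/3$. Consider the $L$-cycle rule on the $n\times n$ grid at a fixed symmetric load $\rho\in(0,1)$.*

*(a) If $\rho<\rho_c$, the fugacities $\tilde v_i$ are bounded uniformly in $n$, $L$ and $i$.*

*(b) If $\rho>\rho_c$ and $n,L\to\infty$, then all but $o(n^2)$ links receive service rate $o(1)$.*

*Proof.* See Section 9.5. ∎

At load $0.7$, the 4-cycle rule has an error of about 1 to 2 percent on the small grid simulated in [1]. On large grids at the same load, the error of its extension to long cycles tends to 100 percent.

## 8 Conclusions

We identified the regions that a decoupled approximation needs in order to reach a given order, or to be exact. Unless a region covers a constant fraction of the network, the 4-cycle rule has the best possible order on sufficiently dense geometric graphs. It is within one order of the best on grids.

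Further gains in order require giving up Definition 1. One option is to solve a coupled problem. Another is to use (2) with all sets of size at most $k$, choosing signed counting numbers so that $w=1$ on these sets. This is a truncated cluster expansion, in the spirit of [18], and it has order greater than $k$ by Lemma 1. On the grid with $9\le k<N$, Theorem 4 shows that it cannot arise from a decoupled solution of (1).

## 9 Proofs

### 9.1 Proof of Lemma 1

Suppose that $S$ is not an atom. Then $S=S_1\cup S_2$ for two proper subsets whose intersection $K$ is a clique, with no edges between $S_1\setminus K$ and $S_2\setminus K$. Both $p^{S_1}$ and $p^{S_2}$ have marginal $p^K$ on $K$. Hence $p^{S_1}p^{S_2}/p^K$ is a product form distribution with the required rates, and it equals $p^S$. It follows that

$$H_S=H_{S_1}+H_{S_2}-H_K.$$

No monomial on the right has support $S$, so $h_S=0$.

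By (3) and the condition $w(\{i\})=1$, we have $\sum_rc_rH_r-H_V=\Phi$ near zero. Therefore

$$\tilde v_i-v_i^V=-\partial\Phi/\partial s_i .$$

If $\Phi=0$, analyticity gives $\tilde v=v^V$ throughout the interior of $\Lambda$.

Otherwise $m\ge2$. Put $\varepsilon=\|s\|_\infty$. The exact activities satisfy $\lambda_i=s_i(1+O(\varepsilon))$, so

$$e^{\tilde v_i}-\lambda_i=-s_i\,\partial\Phi_m/\partial s_i+O(\varepsilon^{m+1}).$$

The map from activities to rates has Jacobian $I+O(\varepsilon)$ in this range, which proves (4).

The leading terms in (4) sum over $i$ to $-m\Phi_m(s)$. A nonzero polynomial is nonzero almost everywhere, and the remaining claims follow. ∎

### 9.2 Proof of Lemma 2

A spanning 2-connected subgraph must contain both edges at each vertex of degree two. So a hole or a theta has no such subgraph other than itself. These graphs have $n$ and $n+1$ edges, respectively.

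For a pyramid or a prism, first consider the subgraphs that contain all edges of the three paths. Each triangle must retain at least two edges. Every such choice is 2-connected, since it contains three internally disjoint paths with common ends that cover all the vertices. Each triangle thus contributes the factor $3-1=2$. The paths have $n-1$ edges in a pyramid and $n-3$ in a prism, which gives the stated values.

It remains to show that the other subgraphs cancel. A path edge can be omitted only if it forms a whole path. At most one path can be omitted, since otherwise the subgraph has a bridge or is disconnected. Fix the omitted path, and an end $b$ of it in a triangle $bb'b''$. Then $b$ has degree two, with neighbours $b'$ and $b''$. Adding or deleting $b'b''$ preserves 2-connectivity and reverses the sign.

For a wheel, the subgraphs that contain the whole rim contribute

$$(-1)^{n-1}\sum_{j=2}^k\binom kj(-1)^j=(-1)^{n-1}(k-1).$$

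If two rim edges are omitted, deleting the centre disconnects the subgraph. If exactly one is omitted, both its ends must be joined to the centre, which creates a spanning cycle. The other $k-2\ge1$ spokes can then be chosen freely, so these terms cancel. ∎

### 9.3 Proof of Theorem 1

The proof has three steps.

1. We determine when nested regions have consistent maximum entropy distributions.
2. We use local maximality to replace the counting numbers by nonnegative weights on atoms.
3. We follow these weights through the merging process.

Call $U\subseteq W$ *convex in $W$* if, for each component $D$ of $W\setminus U$, the neighbours of $D$ in $U$ form a clique. Equivalently, every induced path of $W$ with both ends in $U$ lies in $U$. This is minimal path convexity [17], and the second description shows that it is transitive. We need four facts.

**(F1)** *If two atoms have a non-clique intersection, their union is an atom.*

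After a clique is deleted, both atoms remain connected and still share a vertex.

**(F2)** *Let $U$ be convex in $W$, and let $A\subseteq W$ be an atom not contained in $U$. Then $A\subseteq D\cup K$, where $D$ is a component of $W\setminus U$ and $K$ is its clique of neighbours in $U$. In particular, $A\cap U$ is a clique.*

Choose a component $D$ that meets $A$. The set $A\setminus K$ is connected, so it lies in $D$.

**(F3)** *A maximal non-clique atom $A$ of $W$ is convex in $W$.*

Use induction on $|W|$. If $W$ is an atom, then $A=W$. Otherwise some clique $K$ disconnects $W$, and $A\subseteq D\cup K$ for one component $D$ of $W\setminus K$. By induction $A$ is convex in $D\cup K$, which is convex in $W$.

**(F4)** *The marginal of $p^W$ on $U$ equals $p^U$ for all small positive $s$ if and only if $U$ is convex in $W$.*

The marginal is proportional to $\prod_{i\in U}\lambda_i^{x_i}$ times one positive factor for each component of $W\setminus U$. That factor depends only on the schedule of the component's neighbours. Any positive function on the feasible schedules of a clique has product form. So convexity implies that the marginal has product form, and hence equals $p^U$.

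Conversely, let $a,b\in U$ be nonadjacent. Let $Z_{jk}$ be the partition function of $W\setminus U$ when $x_a=j$, $x_b=k$, and the rest of $U$ is inactive. A product form marginal requires

$$Z_{00}Z_{11}-Z_{01}Z_{10}=0 .$$

This holds on an open set of activities, so it is a polynomial identity. Suppose that $a,y_1,\dots,y_t,b$ is an induced path with interior in $W\setminus U$. Set all other activities in $W\setminus U$ to zero. With $T=\begin{pmatrix}1&1\\1&0\end{pmatrix}$, the matrix $(Z_{jk})$ becomes

$$T\operatorname{diag}(1,\lambda_{y_1})\,T\cdots\operatorname{diag}(1,\lambda_{y_t})\,T .$$

Its determinant is $\pm\prod_j\lambda_{y_j}$, a contradiction. This proves (F4).

**Lemma 3.** *For a decoupled approximation, there are weights $\gamma(A)\ge0$ on the non-clique atoms such that*

$$w(S)=\sum_{A\supseteq S}\gamma(A)\quad\text{for every non-clique atom }S. \tag{6}$$

*Every atom of positive weight is contained in a region.*

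*Proof.* Let $\mathcal R_A$ be the set of regions in which $A$ is a maximal atom, and put $\gamma(A)=\sum_{r\in\mathcal R_A}c_r$. By (F1), each region containing $S$ has exactly one maximal atom containing $S$. This proves (6), and it remains to prove nonnegativity.

Fix a small target $s$ and a non-clique atom $A$ with $\mathcal R_A\ne\emptyset$. Since $A$ has more than $|A|+1$ feasible schedules, some nonzero function $\varphi(\mathbf x_A)$ is orthogonal under $p^A$ to all affine functions. For small $\eta$, define

$$b_q=\begin{cases}p^q\,(1+\eta\varphi),&q\in\mathcal R_A,\\ p^q,&\text{otherwise.}\end{cases}$$

We check that this family is feasible for (1). Let $q\in\mathcal R_A$. By (F3) and (F4), the marginal of $p^q$ on $A$ is $p^A$, so $b_q$ is a probability distribution.

Every function on the feasible schedules of a clique is affine. For $j\in q\setminus A$, convexity shows that $\mathbb E_{p^q}[x_j\mid\mathbf x_A]$ depends only on a clique, and so it is affine. Hence $\mathbb E_{p^q}[\varphi x_j]=0$ for every $j\in q$. Thus $b_q$ has the correct rates, and

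$$\mathbb E_{p^q}[\varphi\mid\mathbf x_K]=0\quad\text{for every clique }K\subseteq q. \tag{7}$$

Now take any two regions $r\subset q$. Since the approximation is decoupled, (F4) shows that $r$ is convex in $q$. There are two cases.

- Suppose that $A\subseteq r$. By (F2), every atom of $q$ containing $A$ lies in $r$. So either both regions belong to $\mathcal R_A$ or neither does. In both situations $b_r$ is the marginal of $b_q$.
- Suppose that $A\not\subseteq r$. Then $b_r=p^r$, and only the case $q\in\mathcal R_A$ needs checking. By (F2), we have $A\subseteq D\cup K$, where $D$ is a component of $q\setminus r$ and $K\subseteq r$ is its clique of neighbours. The Markov property and (7) give
$$\mathbb E_{p^q}[\varphi\mid\mathbf x_r]=\mathbb E_{p^q}[\varphi\mid\mathbf x_K]=0.$$
So the marginal on $r$ is unchanged.

For $q\in\mathcal R_A$, the function $\ln p^q$ is affine, and $b_q$ has the same rates as $p^q$. Therefore $H(b_q)=H(p^q)-\delta$, where

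$$\delta=\mathbb E_{p^A}\bigl[(1+\eta\varphi)\ln(1+\eta\varphi)\bigr].$$

This relative entropy is positive for $\eta\ne0$, and it does not depend on $q$. The objective of (1) changes by $-\gamma(A)\delta$. Local maximality forces $\gamma(A)\ge0$. ∎

We now prove the theorem. For a set $X$, let $\mathcal A(X)$ be the family of atoms of positive weight that contain $X$. Suppose that the order exceeds $m$. By Lemmas 1 and 3, $\mathcal A(S)$ has total weight 1 for every $m$-visible set $S$.

This property survives each merge. Suppose that $X$ and $Y$ have it and contain a common $m$-visible set $S$. Then $\mathcal A(X)$ and $\mathcal A(Y)$ are subfamilies of $\mathcal A(S)$ with the same total weight as $\mathcal A(S)$. All weights are positive, so the three families coincide. Hence $\mathcal A(X\cup Y)=\mathcal A(S)$.

Consequently $\mathcal A(B)$ is nonempty for every $m$-block $B$, and $B$ lies in a region.

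Conversely, the rule generated by the $m$-blocks has $w=1$ on all nonempty cliques and all $m$-visible sets. Its order exceeds $m$ by Lemma 1. ∎

### 9.4 Proof of Theorem 2

We begin with a standard observation from the theory of Truemper configurations, and include its proof.

**(F5)** *Let $C$ be a hole. Let $P$ be inclusion-minimal among the connected sets that are disjoint from $C$ and have two nonadjacent neighbours on $C$. Then $C\cup P$ is a configuration.*

Let $a,b$ be such neighbours. By minimality, $P$ is an induced path $y_1,\dots,y_t$ in which only $y_1$ is adjacent to $a$ and only $y_t$ is adjacent to $b$. If $t=1$, we obtain a theta or a wheel.

If $t\ge2$, let $K_1$ and $K_2$ be the sets of neighbours on $C$ of $P\setminus\{y_t\}$ and $P\setminus\{y_1\}$. By minimality they are cliques, so each has one or two vertices.

- If they are disjoint, the interior of $P$ has no neighbour on $C$. We obtain a theta, a pyramid or a prism, according to their sizes.
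- Otherwise $K_1=\{a,c\}$ and $K_2=\{b,c\}$ for some $c$. Then $(C\setminus\{c\})\cup P$ is a hole on which $c$ has at least three neighbours, and we obtain a wheel.

**Lemma 4.** *Every non-clique atom $B$ contains a hole. If $B$ is properly contained in an atom $W$, then some configuration in $W$ contains both a hole of $B$ and a vertex outside $B$.*

*Proof.* Let $u,z\in B$ be nonadjacent. Delete $u$ and its neighbours from $B$, and let $D$ be the component containing $z$. The neighbours of $D$ in $B$ are all adjacent to $u$, and they separate $D$ from $u$. Since $B$ is an atom, two of them, say $a$ and $b$, are nonadjacent. There is an induced $a$–$b$ path $Q$ with interior in $D$, and any such path gives a hole $C=Q\cup\{u\}$. This proves the first claim.

Now let $B\subsetneq W$. By (F2), $B$ is not convex in $W$. We may therefore choose $u$ and $z$ to be nonadjacent neighbours of one component $X$ of $W\setminus B$.

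Fix $a,b$ as above. Choose $Q$ to minimize the distance $d$, measured in $D$, from $z$ to the interior of $Q$. Let $Y$ consist of the first $d$ vertices of a path from $z$ that realizes this distance. Thus $Y$ is empty if $z$ lies on $Q$.

The set $X\cup Y$ is connected and disjoint from $C$. Its neighbours include $u$ and an interior vertex of $Q$, and these two vertices are nonadjacent. It therefore contains a set $P$ as in (F5), and $C\cup P$ is a configuration.

Suppose that $P\subseteq Y$. Then $u$ has no neighbour in $P$, so $P$ has two nonadjacent neighbours on $Q$. Delete the vertices of $Q$ strictly between them, add $P$, and take a shortest $a$–$b$ path in the resulting induced subgraph. This path is induced, has its interior in $D$, and uses a vertex of $Y$. That vertex is at distance less than $d$ from $z$, contrary to the choice of $Q$. Hence $P$ meets $X$, which lies outside $B$. ∎

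We now prove the theorem. By (F1), every $N$-block $B$ is a non-clique atom. Suppose that it is not maximal. Lemma 4 then gives a configuration that contains a hole of $B$ and a vertex outside $B$. The hole and the configuration are both $N$-visible, so they lie in the same block. This is a contradiction.

Conversely, a maximal non-clique atom contains a hole. By (F1), it equals the block of that hole. So the $N$-blocks are exactly the maximal non-clique atoms.

Again by (F1), every non-clique atom lies in exactly one maximal atom. The generated rule therefore has $w=1$ on all atoms, and it is exact by Lemma 1. All its regions are atoms.

Finally, consider any exact decoupled approximation. By Theorem 1, each non-clique atom lies in a region. For a clique $K$ with $|K|\ge2$, the formula

$$H_K=-\sum_{i\in K}s_i\ln s_i-\Bigl(1-\sum_{i\in K}s_i\Bigr)\ln\Bigl(1-\sum_{i\in K}s_i\Bigr)$$

gives $\beta(K)=-(|K|-2)!\ne0$. Thus $w(K)=1$, and $K$ also lies in a region. ∎

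### 9.5 Proof of Theorem 6

Adding a hole to the regions lowers the counting number of each of its edges by 1, and raises that of each of its vertices by 1. So (2) gives, for a link of degree $d_i$,

$$\tilde v_i=\ln\frac{s(1-s)^{d_i-1}}{(1-2s)^{d_i}}-\sum_{\substack{\text{holes }C\ni i\\|C|\le L}}\bigl(u_\infty-u_{|C|}\bigr). \tag{8}$$

Here $u_\ell$ is the exact fugacity on a ring of length $\ell$, and $u_\infty=\ln[s(1-s)/(1-2s)^2]$. All the lengths are even.

Write a ring fugacity as $g(t)=\ln[t/(1-t)^2]$, where $0<t<1$. The transfer matrix has eigenvalues $1/(1-t)$ and $-t/(1-t)$. The partition function is therefore $(1+t^\ell)/(1-t)^\ell$, and differentiation gives the service rate

$$\frac{t+t^\ell}{(1+t)(1+t^\ell)}.$$

Put $\theta=s/(1-s)<1$, so that $u_\infty=g(\theta)$. If $u_\ell=g(t_\ell)$, the rate equation becomes

$$\theta-t_\ell=\frac{t_\ell^\ell\,(1-t_\ell^2)}{1+t_\ell^{\ell+1}}.$$

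Thus $0<\theta-t_\ell\le\theta^\ell$, and hence $t_\ell^\ell/\theta^\ell\to1$. Since $g'>0$, there are positive constants $C_1,C_2$, depending only on $s$, such that

$$C_1\theta^\ell\le u_\infty-u_\ell\le C_2\theta^\ell\qquad(\ell=4,6,\dots).$$

If $\rho<\rho_c$, then $\theta\mu<1$. The sum in (8) is at most $C_2\sum_\ell n_\ell\theta^\ell<\infty$, which proves (a).

If $\rho>\rho_c$, this series diverges. For $L\ge k$ and a link at distance at least $k$ from the boundary, the sum in (8) is at least $C_1\sum_{\ell\le k}n_\ell\theta^\ell$. Take $k=\min(L,\lfloor\sqrt n\rfloor)$. Then $\tilde v_i\to-\infty$ uniformly over all but $o(n^2)$ links. Since $s_i^a\le e^{\tilde v_i}$, this proves (b).

It remains to bound $\mu$. A hole of length greater than four cannot turn in the same direction at two consecutive vertices. Sequences of straight steps and turns with this restriction are counted by the transfer matrix $\begin{pmatrix}1&2\\1&1\end{pmatrix}$. Hence $\mu\le1+\sqrt2$.

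For the lower bound, choose four paths from $(1,k+1)$ to $(k+1,1)$ that use only right and down steps. Reflect them into the four quadrants, one in each. Join them through the vertices $(0,\pm(k+1))$ and $(\pm(k+1),0)$. Each path is induced, and different paths are at distance at least two. The result is therefore a hole of length $8k+8$ through $(0,k+1)$. This gives

$$n_{8k+8}\ge\binom{2k}{k}^4,$$

so $\mu\ge2$. The two bounds on $\mu$ yield $2-\sqrt2\le\rho_c\le2/3$. ∎
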